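# A note on the Shape of Center-Outward Quantile Regions in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, as the dimension grows, the center-outward quantile regions of a random vector with i.i.d. coordinates approach the dilates of a single convex set, which does not depend on the marginal distribution. That set is the unit ball of the normal-scores statistic $L(\mathbf x)=\sum_i \mathrm E[Z_{(i)}]\,x_{(i)}$. The error is the probability of the symmetric difference, uniformly in the order of the region. No moment is required: the result covers all marginal densities with finite variance, regularly varying tails, or eventually monotone tails, and it is uniform over symmetric unimodal densities. It yields an explicit asymptotic formula for the center-outward distribution function. We also show that finite variance cannot be replaced by a lower moment, nor independence by exchangeability, nor the spherical uniform reference by the Gaussian one. In particular, there are Gaussian distributions with nonconvex quantile regions in every dimension $d\ge2$.

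*Keywords:* Optimal transportation; multivariate ranks; quantile regions; normal scores; anti-concentration.

## 1 Introduction: center-outward quantile regions and their shapes

On the real line, the central region with probability $r$ of a continuous distribution is an interquantile interval. The distribution determines where that interval lies and how long it is, but not its shape. In $\mathbb R^d$, shape becomes part of the problem. Halfspace depth regions are convex by construction. The regions proposed by Chernozhukov et al. [7] and developed by Hallin et al. [12] are instead obtained by transporting balls, so that their probability content is prescribed and their shape is left to the distribution.

Let $d\ge2$. The *spherical uniform* distribution $\mathrm U_d$ is the law of $R\mathbf S$, where $R$ is uniform on $(0,1)$ and $\mathbf S$ is an independent uniform point of the unit sphere. Let $\mathrm P$ have a density on $\mathbb R^d$. By McCann's theorem [18], there is a $\mathrm P$-a.e. unique gradient of a convex function, $\mathbf F_\pm=\nabla\varphi$, that pushes $\mathrm P$ forward to $\mathrm U_d$. It is called the *center-outward distribution function*. When $\mathrm P$ has finite second moments, $(\mathbf F_\pm(\mathbf X),\mathbf X)$ maximizes $\mathrm E\langle\mathbf U,\mathbf X\rangle$ among all couplings of $\mathrm U_d$ and $\mathrm P$ [6]. The *quantile region* of order $r\in(0,1)$ is
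$$\mathbb C(r):=\{\mathbf x:\ |\mathbf F_\pm(\mathbf x)|\le r\}.$$
It has probability $r$. Up to a $\mathrm P$-null set, it is the image of the ball of radius $r$ under the quantile function $\mathbf Q_\pm$.

The regularity of these objects has been studied in detail. Figalli [10] treated nonvanishing densities on $\mathbb R^d$. Del Barrio, González-Sanz and Hallin [3] treated convex supports, and del Barrio and González-Sanz [2] nonconvex ones. Wang and Li [21] recently proved that the center-outward median is a single point under the assumptions of [3].

Much less is known about shape. The last result of [3] is a limiting form of the lighthouse convexity of [8]: from each boundary point of a quantile region starts a half-line that does not meet the region again. As Hallin and Konen [14] point out, analytic expressions are lacking outside very special cases such as the spherical one. All spherical distributions centered at the origin share one family of quantile regions, the balls.

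This note asks what happens in the other basic symmetric model, that of i.i.d. coordinates with distribution function $F$. Write $\Phi$ for the standard normal distribution function. With a Gaussian reference measure, the transport would act coordinatewise, and the regions would be the sets $\{\sum_i\Phi^{-1}(F(x_i))^2\le c\}$, which depend on $F$. The measure $\mathrm U_d$ is not a product, and no such formula is available. We prove that, in high dimension, *the i.i.d. distributions also share one family of quantile regions*, under a mild tail condition. The family consists of the dilates of the convex set
$$\mathbb K_d:=\Big\{\mathbf x:\ \sum_{i=1}^d m_i\,x_{(i)}\le1\Big\},$$
where $x_{(1)}\le\dots\le x_{(d)}$ are the ordered coordinates and $m_1,\dots,m_d$ are the expected standard normal order statistics. The same set serves for uniform, bimodal, skewed and Cauchy marginals. The sum defining it is the one in the Shapiro–Francia normality test [20].

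The precise statement is Theorem 2.6. Its proof uses no regularity theory. Symmetry and the monotonicity of $\mathbf F_\pm$ reduce the problem to comparing two functions of order statistics, and an anti-concentration argument makes the comparison.

Several ingredients come from earlier work. The orthogonal equivariance of $\mathbf F_\pm$ is known [13], and transport modulo a symmetry group is used for testing in [15]. Variance bounds like that of Lemma 2.1 are studied in [5]. Lemma 2.4 adapts the chain argument of Erdős [9] and Lubell [17], applied to monotone functions of independent variables in [1]. Sample versions of transport ranks, in dimensions that are large compared with the sample size, are studied in [11]; that regime is different from the population one considered here. We know of no earlier result identifying a common shape for the quantile regions of product distributions.

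Section 2 contains the main result and the estimates it needs. Section 3 examines the roles of the tail condition, of independence, and of the reference measure.

## 2 Shape of center-outward quantile regions

### 2.1 Center-outward ranks and signs under exchangeability

Write $\mathbf x^\uparrow:=(x_{(1)},\dots,x_{(d)})$. Let $\mathbf Z$ be standard Gaussian in $\mathbb R^d$, and put $\mathbf m:=\mathrm E\,\mathbf Z^\uparrow$ and $\rho_d:=\mathrm E|\mathbf Z|$. Since $\operatorname{Var}|\mathbf Z|\le1$, we have $\rho_d^2\ge d-1$. Define
$$L(\mathbf x):=\langle\mathbf m,\mathbf x^\uparrow\rangle=\max_\Pi\langle\Pi\mathbf m,\mathbf x\rangle,$$
where $\Pi$ ranges over the permutation matrices. Because $m_i=-m_{d+1-i}$, the function $L$ is a seminorm that vanishes only on the multiples of $(1,\dots,1)$, and $\mathbb K_d=\{L\le1\}$. At a point with distinct coordinates, $\partial_jL(\mathbf x)=m_i$, where $i$ is the rank of $x_j$.

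Let $\mathbf X\sim\mathrm P$ and write $\mathbf F_\pm(\mathbf X)=R\mathbf S$. The distribution function $G$ of $L(\mathbf X)$ is continuous, because the level sets of $L$ are Lebesgue-null. Put $t_r:=G^{-1}(r)$, so that $t_r\mathbb K_d$ has probability $r$. We study
$$\Delta(\mathrm P):=\sup_{0<r<1}\mathrm P\big(\mathbb C(r)\,\triangle\,t_r\mathbb K_d\big).$$

The sorted coordinates of $\mathbf S$ are almost deterministic. Put
$$\boldsymbol\xi:=\rho_d\mathbf S^\uparrow-\mathbf m,\qquad i^*:=\min(i,d+1-i).$$

**Lemma 2.1.** *For all $i$, we have $\mathrm E\,\xi_i^2\le\operatorname{Var}Z_{(i)}\le2\pi/i^*$.*

*Proof.* Realize $\mathbf Z$ as $|\mathbf Z|\mathbf S$, with independent factors. Then $\rho_dS_{(i)}=\mathrm E[Z_{(i)}\mid\mathbf S]$, which gives the first inequality.

The variable $B:=\Phi(Z_{(i)})$ is Beta$(i,d+1-i)$. Hence $\log(B/(1-B))$ is distributed as the difference of the logarithms of independent Gamma variables with shapes $i$ and $d+1-i$. Its variance is
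$$\sum_{k\ge i}k^{-2}+\sum_{k\ge d+1-i}k^{-2}\le 4/i^*.$$
Since $\Phi(1-\Phi)/\Phi'\le\sqrt{\pi/2}$, the variable $Z_{(i)}$ is a $\sqrt{\pi/2}$-Lipschitz function of $\log(B/(1-B))$. The second inequality follows. ∎

We also use the following classical facts (see [16] for the extremes). For fixed $u\in(0,1)$ and $j\ge0$, as $d\to\infty$,
$$m_{\lceil ud\rceil}\to\Phi^{-1}(u),\qquad m_{d-j}\sim\sqrt{2\log d},\qquad \sqrt{2\log d}\,\big(Z_{(d)}-Z_{(d-1)}\big)\Rightarrow\mathrm{Exp}(1).\tag{2.1}$$

Throughout, $(\mathbf X',R',\mathbf S',\boldsymbol\xi')$ is an independent copy of $(\mathbf X,R,\mathbf S,\boldsymbol\xi)$. Define
$$D:=L(\mathbf X)-L(\mathbf X'),\qquad \mathcal E:=\sum_{i=1}^d\big(|\xi_i|+|\xi_i'|\big)\,\big|X_{(i)}-X'_{(i)}\big|.$$

**Proposition 2.2.** *Let $\mathrm P$ be exchangeable and have a density. Then*

*(i)* $\displaystyle \mathrm E\big|\mathbf S-\nabla L(\mathbf X)/\rho_d\big|^2\le\frac{4\pi(1+\log d)}{d-1}$;

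*(ii) for every $\epsilon>0$,* $\ \Delta(\mathrm P)^2\le4\epsilon+2\Pr\big(\epsilon|D|\le\mathcal E\big)$.

*Proof.* For each permutation matrix $\Pi$, the gradient of $\varphi\circ\Pi$ pushes $\mathrm P$ forward to $\mathrm U_d$. By uniqueness, for $\mathrm P$-almost every $\mathbf x$, the function $\varphi$ is differentiable at all the points $\Pi\mathbf x$ and $\mathbf F_\pm(\Pi\mathbf x)=\Pi\mathbf F_\pm(\mathbf x)$.

Take such an $\mathbf x$ with distinct coordinates, and put $\mathbf u:=\mathbf F_\pm(\mathbf x)$. Monotonicity of $\nabla\varphi$ between $\mathbf x$ and its image under a transposition gives $(u_i-u_j)(x_i-x_j)\ge0$. So the permutation that sorts $\mathbf x$ also sorts $\mathbf u$, and $\mathbf F_\pm(\mathbf x^\uparrow)=\mathbf u^\uparrow$. In particular $|\rho_d\mathbf S-\nabla L(\mathbf X)|=|\boldsymbol\xi|$, and (i) follows from Lemma 2.1.

Monotonicity between $\mathbf X^\uparrow$ and $\mathbf X'^\uparrow$ gives, almost surely,
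$$\big\langle R\,\mathbf S^\uparrow-R'\,\mathbf S'^\uparrow,\ \mathbf X^\uparrow-\mathbf X'^\uparrow\big\rangle\ge0.\tag{2.2}$$
Substituting $\rho_d\mathbf S^\uparrow=\mathbf m+\boldsymbol\xi$, and likewise for $\mathbf S'$, we obtain
$$(R-R')\,D\ge-\max(R,R')\,\mathcal E.\tag{2.3}$$

Fix $r$ and put $\delta:=\mathrm P(\mathbb C(r)\triangle t_r\mathbb K_d)$. Each of the sets $\mathbb C(r)\setminus t_r\mathbb K_d$ and $t_r\mathbb K_d\setminus\mathbb C(r)$ has probability $\delta/2$. Thus, with probability $\delta^2/2$, one of $\mathbf X,\mathbf X'$ lies in the first set and the other in the second. In that case $(R-R')D<0$, so (2.3) yields
$$\delta^2/2\le\Pr\big(|R-R'|\,|D|\le\max(R,R')\,\mathcal E\big).\tag{2.4}$$
Since $\max(R,R')\le1$ and $\Pr(|R-R'|\le\epsilon)\le2\epsilon$, this proves (ii). ∎

It therefore suffices to show that $\mathcal E/|D|\to0$ in probability. The joint law of $\boldsymbol\xi$ and $\mathbf X$ is unknown, and our estimates use only their marginals.

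### 2.2 Some estimates for order statistics

For the rest of Section 2, $\mathrm P=f^{\otimes d}$ for a density $f$ on $\mathbb R$. The letter $C$ denotes constants that do not depend on $d$.

We first bound $\mathcal E$. Let $I_t$ be the set of indices $i$ such that exactly one of $X_{(i)}$ and $X'_{(i)}$ is at most $t$. Then
$$\mathcal E=\int_{\mathbb R}\Theta(t)\,dt,\qquad\text{where}\quad\Theta(t):=\sum_{i\in I_t}\big(|\xi_i|+|\xi'_i|\big).$$

**Lemma 2.3.** *There is a universal constant $C_0$ such that $\mathrm E\,\Theta(t)\le C_0$ for all $t$, $d$ and $f$.*

*Proof.* Let $N$ be the number of coordinates of $\mathbf X$ that are at most $t$. It is binomial, with mean $\mu$, say, and
$$\Pr(i\in I_t)=2\Pr(N\ge i)\Pr(N<i).$$
This expression and $i^*$ are unchanged when $(N,i)$ is replaced by $(d-N,d+1-i)$. So we may assume $\mu\le d/2$.

Put $s^2:=1+\mu$. Then $\mathrm E(N-\mu)^4\le3s^4$ and $\Pr(i\in I_t)\le2\Pr(|N-\mu|\ge|i-\mu|)$. The Cauchy–Schwarz and Markov inequalities, with Lemma 2.1, give
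$$\mathrm E\,\Theta(t)\le C\sum_{i=1}^d\frac1{\sqrt{i^*}}\,\min\Big(1,\frac{s^2}{(i-\mu)^2}\Big).$$

If $i^*\ge\mu/2$, then $i^*\ge s^2/3$. The minima add up to at most $Cs$, so these indices contribute a bounded amount. Indices with $i^*<\mu/2$ exist only if $\mu>2$. There are at most $\mu$ of them, and each satisfies $|i-\mu|\ge\mu/2$, so each contributes at most $C/\mu$. ∎

Next we show that $L(\mathbf X)$ is spread out. For $x>0$, define
$$H(x):=\sup_{0\le y\le x}y^2\Pr(|X_1|>y).$$
The function $H$ is positive and nondecreasing. Let $q_u$ denote a quantile of order $u$ of $f$, and put $y_0:=2\max(|q_{0.2}|,|q_{0.8}|)$.

**Lemma 2.4.** *For all $h\ge1$ and $d\ge2$,*
$$\sup_t\Pr\big(t\le L(\mathbf X)\le t+h\big)\le\frac{C\,h}{\sqrt{d\,H(h)}},$$
*where $C$ depends only on upper bounds for $y_0$ and $1/(q_{0.8}-q_{0.7})$.*

*Proof.* We first prove that, for every $y\ge q_{0.8}$ with $p:=\Pr(X_1>y)>0$,
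$$\sup_t\Pr\big(t\le L(\mathbf X)\le t+h\big)\le\frac{C}{\sqrt{dp}}\Big(1+\frac h{y-q_{0.7}}\Big),\tag{2.5}$$
with a universal $C$. By (2.1), we may assume that $d$ is large enough for $m_{\lceil0.55d\rceil}\ge1/10$.

Put $J_0:=(q_{0.6},q_{0.7}]$, $J_1:=(y,\infty)$ and $B:=\{i:X_i\in J_0\cup J_1\}$. Condition on $B$ and on $(X_i)_{i\notin B}$. This fixes the number of coordinates exceeding $q_{0.6}$. Outside an event of probability at most $C/d$, that number is at most $0.45d$ and $|B|\ge d/20$. We work outside that event.

The conditional law of $(X_i)_{i\in B}$ can be generated from the following independent variables:

- for each $i\in B$, a draw $V_i^0$ from $f$ conditioned on $J_0$ and a draw $V_i^1$ from $f$ conditioned on $J_1$;
- a uniformly random ordering of $B$;
- a binomial variable $N$ with parameters $|B|$ and $\theta:=p/(p+0.1)\in[p,2/3]$.

We set $X_i=V_i^1$ for the first $N$ indices in the ordering, and $X_i=V_i^0$ for the others.

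Fix everything except $N$, and let $L_k$ be the value of $L(\mathbf X)$ when $N=k$. Passing from $k$ to $k+1$ raises one coordinate by at least $y-q_{0.7}$. That coordinate stays above $q_{0.6}$ while it moves, so its rank exceeds $0.55d$. Hence
$$L_{k+1}-L_k\ge(y-q_{0.7})/10.$$
At most $1+10h/(y-q_{0.7})$ values of $k$ can therefore satisfy $L_k\in[t,t+h]$. Each has probability at most $C/\sqrt{|B|\theta(1-\theta)}\le C/\sqrt{dp}$. This proves (2.5).

For $y_0\le y\le h$, we have $y-q_{0.7}\ge y/2$. Since $L$ is even, (2.5) also applies to $-\mathbf X$. Using the heavier of the two tails at $y$, we obtain the bound
$$\frac{Ch}{\sqrt{d\,y^2\Pr(|X_1|>y)}}.$$
The same bound holds for $y<y_0$, because then $y^2\Pr(|X_1|>y)\le y_0^2$, while (2.5) at the level $q_{0.8}$ gives $Ch/\sqrt d$. Optimizing over $y\le h$ completes the proof. ∎

With heavy tails, $\mathcal E$ can be governed by the largest coordinates, and Lemma 2.4 is not enough. The following condition prevents those coordinates from clustering around a few values.

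**Assumption A.**
$$\lim_{\epsilon\downarrow0}\ \limsup_{x\to\infty}\ \frac{x^2\Pr\big(x\le|X_1|\le(1+\epsilon)x\big)}{H(x)}=0.$$

Each of the following conditions implies Assumption A.

(a) *The variance is finite.* The numerator then tends to $0$.

(b) *$\Pr(|X_1|>x)$ is regularly varying with some index $-\alpha\le0$.* Since $H(x)\ge x^2\Pr(|X_1|>x)$, the upper limit is at most $1-(1+\epsilon)^{-\alpha}$.

(c) *The density of $|X_1|$ is eventually nonincreasing.* If it is nonincreasing on $[x/2,\infty)$, then
$$\Pr\big(x\le|X_1|\le(1+\epsilon)x\big)\le2\epsilon\Pr(|X_1|>x/2)\le8\epsilon\,H(x)/x^2.\tag{2.6}$$

### 2.3 Main result

The theorem rests on the following comparison.

**Lemma 2.5.** *Under Assumption A, $\Pr(|D|\le K\mathcal E)\to0$ as $d\to\infty$, for every $K\ge1$.*

*Proof.* The function
$$H(x)/x^2=\sup_{0\le s\le1}s^2\Pr(|X_1|>sx)$$
is continuous, positive and nonincreasing, with limits $1$ at $0$ and $0$ at infinity. Fix $n\ge1$. For $d>n$, choose $a=a_d$ such that
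$$d\,H(a)/a^2=n.$$
Then $a_d\to\infty$ and $d\Pr(|X_1|>a)\le n$.

Among the $2d$ coordinates of $\mathbf X$ and $\mathbf X'$, let $M$ be the largest absolute value, and let $\nu$ be the number of absolute values exceeding $a$. Thus $\mathrm E\nu\le2n$. If $|X_{(i)}|>a$ or $|X'_{(i)}|>a$, then $i^*\le\nu$. Splitting the integral of $\Theta$ at $\pm a$ gives
$$\mathcal E\le a\,\Theta_0+M\,\Theta_1,\qquad\Theta_0:=\frac1a\int_{-a}^a\Theta(t)\,dt,\qquad\Theta_1:=2\sum_{i:\,i^*\le\nu}\big(|\xi_i|+|\xi_i'|\big).$$
By Lemma 2.3, $\mathrm E\,\Theta_0\le2C_0$. By Lemma 2.1, for every integer $k$ and every $b_1>0$,
$$\Pr(\Theta_1>b_1)\le2n/k+Ck/b_1.$$

Fix $b_0,b_1\ge1$, and consider the event
$$\{|D|\le K\mathcal E,\ \ \Theta_0\le b_0,\ \ \Theta_1\le b_1\}.$$
We bound its probability in two cases.

*Case $M\le a$.* Here $\Theta_1=0$, so $|D|\le Kb_0a$. Given $\mathbf X'$, this confines $L(\mathbf X)$ to at most $3Kb_0$ intervals of length $a$. Once $a\ge1$, Lemma 2.4 bounds the probability by $CKb_0/\sqrt n$.

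*Case $M>a$.* Here $|D|\le K_1M$, where $K_1:=K(b_0+b_1)$. One of the $2d$ coordinates equals $M$ or $-M$. Since $L$ is symmetric and even, these $4d$ possibilities are treated alike, and we consider $X_1=M$.

Then $X_1$ is the largest coordinate of $\mathbf X$. Hence $D=m_dX_1-c$, where $c$ is a function of the other $2d-1$ coordinates. By (2.1), $m_d>K_1$ for large $d$. The inequalities $|m_dX_1-c|\le K_1X_1$ and $X_1>a$ then force
$$X_1\in[x,(1+\epsilon_d)x],\qquad x:=\max\Big(a,\frac c{m_d+K_1}\Big),\qquad 1+\epsilon_d:=\frac{m_d+K_1}{m_d-K_1}\to1.$$
Given the other coordinates, this has probability at most $\eta_dH(x)/x^2\le\eta_d\,n/d$, where
$$\eta_d:=\sup_{x\ge a_d}\frac{x^2\Pr\big(x\le|X_1|\le(1+\epsilon_d)x\big)}{H(x)}.$$
Assumption A implies $\eta_d\to0$. So this case has total probability at most $4n\eta_d\to0$.

Altogether,
$$\limsup_{d\to\infty}\Pr(|D|\le K\mathcal E)\le\frac{2C_0}{b_0}+\frac{CKb_0}{\sqrt n}+\frac{2n}k+\frac{Ck}{b_1},$$
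with $C$ independent of the parameters. Let $b_1$, $k$, $n$ and $b_0$ tend to infinity, in that order. ∎

**Theorem 2.6.** *Let $\mathrm P=f^{\otimes d}$, where $f$ is a density on $\mathbb R$.*

*(i) If $f$ satisfies Assumption A, then*
$$\lim_{d\to\infty}\ \sup_{0<r<1}\mathrm P\big(\mathbb C(r)\,\triangle\,t_r\mathbb K_d\big)=0$$
*and*
$$\lim_{d\to\infty}\mathrm E\,\Big|\mathbf F_\pm(\mathbf X)-G\big(L(\mathbf X)\big)\,\frac{\nabla L(\mathbf X)}{\rho_d}\Big|=0.$$

*(ii) Both limits hold uniformly over all symmetric unimodal densities $f$.*

*Proof.* The first limit in (i) follows from Proposition 2.2(ii) and Lemma 2.5 with $K=1/\epsilon$. For the second, note that
$$\mathrm E\big|R-G(L(\mathbf X))\big|=\int_0^1\mathrm P\big(\mathbb C(r)\triangle t_r\mathbb K_d\big)\,dr\le\Delta(\mathrm P),$$
and apply Proposition 2.2(i).

For (ii), let $f=f_d$ be any sequence of symmetric unimodal densities. A translation along $(1,\dots,1)$ and a dilation change neither of the quantities in (i). So we may assume $q_{0.5}=0$ and $q_{0.8}=1$. The proof of Lemma 2.5 depends on $f$ in three places only.

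- The constant in Lemma 2.4 is now universal. Indeed $y_0=2$, and convexity of $u\mapsto q_u$ on $[1/2,1)$ gives $q_{0.8}-q_{0.7}\ge1/3$.
- Since $H(1)\ge0.4$, we have $a_d\ge1$ whenever $d>2.5n$.
- Inequality (2.6) holds for all $x>0$, so $\eta_d\le8\epsilon_d$.

Lemma 2.5 therefore holds along the sequence $f_d$, and (ii) follows. ∎

Thus the center-outward sign of a point is asymptotically the normalized vector of normal scores of its own coordinates. Its center-outward rank $|\mathbf F_\pm|$ is asymptotically the ordinary rank of the scalar $L(\mathbf x)$. The marginal enters only through the univariate distribution function $G$, which can be estimated without solving a transport problem.

The approximation is in probability content and not in Hausdorff distance, since $\mathbb K_d$ is unbounded in the direction $(1,\dots,1)$. We do not claim a rate for $\Delta$, nor that Assumption A is necessary.

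## 3 Some further properties of center-outward quantile regions

We now examine three features of Theorem 2.6: the tail condition, independence, and the reference measure. The first result shows that some tail condition is needed, and that the exponent two in condition (a) is the best possible. The example satisfies the support and density assumptions of [3].

**Proposition 3.1.** *There is a density $f$ on $[0,\infty)$, bounded and locally bounded away from zero, with finite moments of all orders $\alpha\in(0,2)$, such that $\limsup_{d\to\infty}\Delta(f^{\otimes d})>0$.*

*Proof.* Choose integers $10\le d_1<d_2<\cdots$ such that, with $A_k:=\sqrt{d_k}\,\log^3d_k$, we have $2A_k+1\le\log d_{k+1}$. Let $f$ be the mixture that gives weight $1/d_k$ to each of the uniform laws on $[A_k,A_k+1]$ and $[2A_k,2A_k+1]$, and the remaining weight to the standard exponential law. The stated bounds and moment conditions hold.

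Take $d=d_k$ and $A=A_k$, and let $k\to\infty$. Let $N_1$ and $N_2$ count the coordinates of $\mathbf X$ in $[A,A+1]$ and $[2A,2A+1]$. They converge in law to independent Poisson variables with mean one. With probability tending to one, all other coordinates lie in $[0,2\log d]$. Let $\mathbf v$ be the nondecreasing vector with $N_1$ entries equal to $1$, $N_2$ entries equal to $2$, and zeros elsewhere.

Truncate the coordinates of $\mathbf X$ and $\mathbf X'$ at $2\log d$. The $\ell^1$ distance between the two sorted truncated vectors is $\int_0^{2\log d}|I_t|\,dt$, and $\mathrm E|I_t|\le\sqrt d$. Consequently,
$$\big\|\mathbf X^\uparrow-\mathbf X'^\uparrow-A(\mathbf v-\mathbf v')\big\|_1=O_P\big(\sqrt d\log d\big)=o_P(A/\log d).\tag{3.1}$$
Since $\|\mathbf m\|_\infty\sim\sqrt{2\log d}$, it follows that
$$D=A\,\langle\mathbf m,\mathbf v-\mathbf v'\rangle+o_P\big(A/\sqrt{\log d}\big).$$

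By (2.1) and Fatou's lemma, $\liminf\sqrt{2\log d}\,(m_d-m_{d-1})\ge1$. So, with probability tending to one, $L$ orders any two independent points from different ones of the following classes as the classes are listed:
$$\{N_1+2N_2\le1\},\qquad E_1:=\{N_1=2,\,N_2=0\},\qquad E_2:=\{N_1=0,\,N_2=1\},\qquad\{N_1+2N_2\ge3\}.$$
The limiting cumulative probabilities of the first three classes are $r_0=2e^{-2}$, $r_1=2.5e^{-2}$ and $r_2=3.5e^{-2}$. Thus $E_j$ agrees with $\{r_{j-1}<G(L(\mathbf X))\le r_j\}$ up to probability $o(1)$.

Suppose that $\Delta\to0$ along the sequence $d_k$. Then $E_j$ also agrees with $\{r_{j-1}<R\le r_j\}$ up to probability $o(1)$. The variable
$$\Gamma:=\sqrt{2\log d}\;\rho_d\,\big(S_{(d)}-S_{(d-1)}\big)$$
is independent of $R$, and converges in law to $\mathrm{Exp}(1)$ by (2.1). Hence the event
$$\{\mathbf X\in E_2,\ R\le r_2,\ \Gamma\le1\}\cap\{\mathbf X'\in E_1,\ R'>r_0,\ \Gamma'\ge4\}$$
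has probability bounded away from zero.

On this event, $\mathbf v-\mathbf v'=(0,\dots,0,-1,1)$. Since $\|\rho_d\mathbf S\|_\infty=O_P(\sqrt{\log d})$, relations (2.2) and (3.1) give $R\Gamma-R'\Gamma'\ge-o_P(1)$ there. But on the same event $R\Gamma-R'\Gamma'\le r_2-4r_0<0$, a contradiction. ∎

We turn to dependent coordinates. Proposition 2.2 requires only exchangeability, and it readily handles many mixtures of i.i.d. laws.

**Proposition 3.2.** *Let $X_1,X_2,\dots$ be conditionally i.i.d. given a random density, with distribution function $F$ and almost surely finite variance. Suppose that $\lambda:=\int_0^1\Phi^{-1}(u)F^{-1}(u)\,du$ has a continuous distribution. Then the laws $\mathrm P_d$ of $(X_1,\dots,X_d)$ satisfy $\Delta(\mathrm P_d)\to0$.*

*Proof.* The functions $u\mapsto m_{\lceil ud\rceil}$ converge pointwise to $\Phi^{-1}$, and their $L^2(0,1)$ norms are at most $1=\|\Phi^{-1}\|_2$. So they converge in $L^2$. By the conditional strong law of large numbers, the functions $u\mapsto X_{(\lceil ud\rceil)}$ converge almost surely to $F^{-1}$ in $L^2$. Hence $|D|/d\to|\lambda-\lambda'|>0$ almost surely. On the other hand, by Lemma 2.1,
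$$\mathcal E\le\big(|\boldsymbol\xi|+|\boldsymbol\xi'|\big)\big(|\mathbf X|+|\mathbf X'|\big)=O_P\big(\sqrt{d\log d}\big).$$
Proposition 2.2(ii) applies. ∎

Equicorrelated Gaussian vectors are location mixtures, so for them $\lambda$ is constant. When the correlation is strong, their quantile regions stay away from every convex set.

**Proposition 3.3.** *For each $r\in(0,1)$, there exist $\varrho_0<1$ and $c>0$ with the following property. Let $d\ge2$, and let $\mathrm P$ be centered Gaussian on $\mathbb R^d$, with unit variances and all correlations equal to some $\varrho\in[\varrho_0,1)$. Then $\mathrm P(\mathbb C(r)\triangle K)\ge c$ for every convex set $K$.*

*Proof.* Otherwise, there is a sequence of dimensions, correlations $\varrho\to1$ and convex sets $K$ along which $\mathrm P(\mathbb C(r)\triangle K)\to0$. We omit the index. After a rotation and a dilation, $\mathbf X=(\kappa\sqrt d\,\zeta,\mathbf Y)$, where $(\zeta,\mathbf Y)$ is standard Gaussian in $\mathbb R\times\mathbb R^{d-1}$ and $\kappa^2\ge\varrho/(1-\varrho)\to\infty$. Write $\mathbf F_\pm(\mathbf X)=(W/\sqrt d,\mathbf V)$, so that $W=R\sqrt d\,S_1$.

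Let $\tilde\zeta$ be the increasing function of $W$ that is standard normal. Let $\tilde{\mathbf Y}:=\chi\mathbf V/|\mathbf V|$, where $\chi$ is an independent variable distributed as $|\mathbf Y|$. Since $\mathbf V/|\mathbf V|$ is uniform and independent of $W$, the vector $(\kappa\sqrt d\,\tilde\zeta,\tilde{\mathbf Y})$ has law $\mathrm P$. Optimality of $\mathbf F_\pm$, together with $|\mathbf V|\le1$ and $\operatorname{Var}\chi\le1$, gives
$$\kappa\,\mathrm E[W\tilde\zeta]+\mathrm E|\mathbf V|\,\mathrm E\chi\ \le\ \kappa\,\mathrm E[W\zeta]+\mathrm E\langle\mathbf V,\mathbf Y\rangle\ \le\ \kappa\,\mathrm E[W\zeta]+\mathrm E|\mathbf V|\,\mathrm E\chi+1.$$
Thus $\mathrm E[W\zeta]$ is within $1/\kappa$ of its largest possible value.

Pass to a subsequence along which $d$ is constant or tends to infinity, and $(R,\sqrt d\,S_1,\zeta)$ converges in law to some $(R,T,\zeta)$. The variable $T$ is independent of $R$. Its density $g$ is even, and is continuous and positive near $0$. Fourth moments are bounded along the sequence, so the limiting coupling of $W=RT$ and $\zeta$ has maximal correlation. Hence $\zeta=\tau(W)$, where $\tau:=\Phi^{-1}\circ F_W$ and $F_W$ is the distribution function of $W$.

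Marginals of log-concave measures are log-concave [19], and so are their weak limits [4]. The law of $\zeta$ given $\mathbf X\in K$ is therefore log-concave. So is its limit, which is the law of $\tau(W)$ given $R\le r$. Near the origin, this limit has density
$$r^{-1}\,\Phi'(x)\,\big(1-\beta(\tau^{-1}(x))\big),\qquad\beta(w):=\Pr(R>r\mid W=w)=\frac{\int_{|w|}^{|w|/r}g(v)\,dv/v}{\int_{|w|}^\infty g(v)\,dv/v}.$$
The denominator of $\beta$ is the density of $W$, and is equivalent to $g(0)\log(1/|w|)$ as $w\to0$. Hence
$$\beta(w)\sim\frac{\log(1/r)}{\log(1/|w|)},\qquad|\tau(w)|\sim\sqrt{2\pi}\,g(0)\,|w|\log(1/|w|).$$
So $\beta(w)\to0$ while $\beta(w)/|\tau(w)|\to\infty$. The density above extends to a function that is continuous and positive near $0$, but is not Lipschitz there. This is impossible for a log-concave density. ∎

Finally, $\mathbb C(r)$ and $\Delta$ can be defined from any spherical reference measure with a density, by transporting the centered ball of probability $r$. What matters is the relative spread of the reference radius $R$. It is of order one for $\mathrm U_d$ and of order $d^{-1/2}$ for the standard Gaussian. For bounded marginals, the latter order is the threshold.

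**Proposition 3.4.** *(i) Let $f$ have bounded support, and let the spherical reference measures satisfy $\sqrt d\,|R-R'|/\max(R,R')\to\infty$ in probability. Then $\Delta(f^{\otimes d})\to0$.*

*(ii) With the standard Gaussian reference and $f$ uniform on $[0,1]$, we have $\liminf_{d\to\infty}\Delta(f^{\otimes d})>0$.*

*Proof.* (i) Inequality (2.4) and Lemmas 2.3 and 2.4 do not use the law of $R$. Lemma 2.3 gives $\mathcal E=O_P(1)$, because $\Theta$ vanishes outside a fixed interval. Lemma 2.4 gives $\sqrt d/|D|=O_P(1)$. So the right-hand side of (2.4) tends to zero.

(ii) Write $X_i=\Phi(Z_i)$. The transport sends $\mathbf X$ to $\mathbf Z$, so the quantile regions are the sublevel sets of $|\mathbf Z|^2$. The function $\Psi(z):=z\Phi(z)+\Phi'(z)$ has derivative $\Phi$ and a bounded second derivative. By Taylor's formula,
$$\Psi(m)=m\Phi(z)+\Phi'(z)+O\big((m-z)^2\big).$$
Take $m=m_i$ and $z=Z_{(i)}$, sum over $i$, and use Lemma 2.1. This gives
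$$L(\mathbf X)=\sum_i\Psi(m_i)-\sum_i\Phi'(Z_i)+O_P(\log d).$$
By the central limit theorem, $(L(\mathbf X),|\mathbf Z|^2)$, centered and divided by $\sqrt d$, converges to a Gaussian pair. That pair is nondegenerate, because $\Phi'(z)$ is not an affine function of $z^2$. The probability of $\mathbb C(1/2)\,\triangle\,t_{1/2}\mathbb K_d$ therefore has a positive limit. ∎
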